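\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\xb{\mathbf{x}}
\def\eb{\mathbf{e}}
\def\Xb{\mathbf{X}}
\def\Db{\mathbf{D}}
\def\ab{\boldsymbol{\alpha}}
\def\zero{\mathbf{0}}
\def\Dset{\mathfrak{D}}
\def\Lcal{\mathcal{L}}
\def\Ncal{\mathcal{N}}
\def\Kcal{\mathcal{K}}
\def\defin{\triangleq}

\begin{document}

\title{Sample Complexity of Dictionary Learning:\\ a Short Proof by Clipping the Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse coding and many other matrix factorization methods select a dictionary by minimizing an average coding cost. Gribonval, Jenatton, Bach, Kleinsteuber and Seibert proved that, for general penalties and possibly unbounded signals, this average converges uniformly to its expectation at the rate $\sqrt{\log(n)/n}$. We give a short, self-contained proof of their theorem. Since the zero code is always available, the norm of a residual can be clipped at the norm of the signal. This shows in a few lines that the cost of each signal is globally Lipschitz in the dictionary, and a union bound concludes. The argument treats both of their families of penalties at once and yields a slightly smaller bound under weaker assumptions. We also show that a condition on the sample size, which their proof assumes but their main statement omits, cannot be dropped.
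\end{abstract}

\begin{IEEEkeywords}
Dictionary learning, matrix factorization, sample complexity, Lipschitz continuity, covering numbers.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{parse} coding, principal component analysis and non-negative matrix factorization all approximate a signal $\xb\in\RR^m$ by a product $\Db\ab$ of a dictionary $\Db\in\RR^{m\times d}$ and a code $\ab\in\RR^d$. They differ in the set $\Dset$ of allowed dictionaries and in the penalty $g$ charged to the code. From training signals $\xb_1,\ldots,\xb_n$, the dictionary is learned by solving
\begin{equation*}
\min_{\Db\in\Dset,\ \ab_1,\ldots,\ab_n}\ \tfrac1n\sum_{i=1}^n\Big(\tfrac12\|\xb_i-\Db\ab_i\|_2^2+g(\ab_i)\Big).
\end{equation*}
How many signals are needed before the training cost of every dictionary predicts its cost on new data?

Maurer and Pontil \cite{MP} and Vainsencher {\em et al.} \cite{VMB} answered this question for bounded signals and hard constraints on the code. Gribonval {\em et al.} \cite[Theorem~1]{GJBKS} allowed general penalties and unbounded signals. Most of their proof concerns the Lipschitz constant of the training cost. They expand the cost to second order, bound the two resulting coefficients over sets of near-optimal codes, and remove the quadratic term by subdividing the segment between two dictionaries. When this segment is not available, the quadratic term is carried through the probabilistic argument as a separate case.

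The companion paper \cite{SSP} follows the same route for powers of $\ell^p$ norms. Later bounds address other settings: bounded signals with bounded codes \cite{LTX}, low-rank codes \cite{MMMB}, and measure-valued data \cite{MAM}. The proof in \cite{GJBKS} is the only one we know that covers the theorem in its full generality. This paper offers:
\begin{itemize}
\item {\bf A shorter proof.} One elementary lemma and a union bound replace Lemmas~1, 3--6 and 8--10, Corollaries~2--3 and Theorems~2--3 of \cite{GJBKS}.\footnote{Statements are numbered as in the final arXiv version of \cite{GJBKS}.} We need no minimizer, no dual norm, no passage from local to global estimates, and no limiting argument for the expected cost.
\item {\bf Fewer assumptions.} Lower semi-continuity of $g$ and convexity of $\Dset$ play no role. In particular, we obtain the global Lipschitz property for non-convex $\Dset$, which is left open in \cite[Remark~2]{GJBKS}.
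\item {\bf A single bound.} The better of the two constants of \cite{GJBKS} holds in all cases, under a weaker condition on $n$.
\end{itemize}

Most ingredients are borrowed. Reusing a code with a second dictionary through the triangle inequality, and then taking a union bound over a net, is the method of \cite{VMB}, where the error is not squared. The bounds on a code that does at least as well as zero come from \cite{GJBKS}. A net at scale $1/n$, and its advantage over the logarithmic factors of \cite{GJBKS}, appear in \cite{LTX}. Clipping is a standard device in supervised learning, see, e.g., \cite{SHS}. What we add is the observation that the zero code provides this clipping for free, and thereby yields exactly the Lipschitz constant of \cite{GJBKS}.

Section~\ref{sec:notations} fixes the notation and Section~\ref{sec:main} states the theorem. The whole proof is in Sections~\ref{sec:lip} and~\ref{sec:proof}. Section~\ref{sec:examples}, on which the proof does not depend, examines the condition on $n$.

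\section{Notations}\label{sec:notations}

We keep the notation of \cite{GJBKS}. Logarithms are natural. Matrices are measured by $\|\Db\|_{1\to2}$, the largest Euclidean norm of a column, so that $\|\Db\ab\|_2\le\|\Db\|_{1\to2}\|\ab\|_1$. The indicator $\chi_\Kcal$ equals $0$ on $\Kcal$ and $+\infty$ elsewhere. For a penalty $g\colon\RR^d\to\RR\cup\{+\infty\}$ and $\Xb=[\xb_1,\ldots,\xb_n]$, let
\begin{gather*}
\Lcal_\xb(\Db,\ab)\defin\tfrac12\|\xb-\Db\ab\|_2^2+g(\ab),\\
f_\xb(\Db)\defin\inf_{\ab\in\RR^d}\Lcal_\xb(\Db,\ab),\qquad
F_\Xb(\Db)\defin\tfrac1n\sum_{i=1}^n f_{\xb_i}(\Db).
\end{gather*}
The $\xb_i$ are independent with common distribution $\PP$. The quantity to be bounded is the deviation
\begin{equation*}
Z(\Db)\defin F_\Xb(\Db)-\EE_{\xb\sim\PP}f_\xb(\Db).
\end{equation*}

\section{Main Result \& Outline of the Proof}\label{sec:main}

The assumptions and their labels are those of \cite{GJBKS}.

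\subsection{Role of the constraint set}

Let $\Ncal(\Dset,\epsilon)$ be the least number of $\|\cdot\|_{1\to2}$-balls of radius $\epsilon$, with arbitrary centers, that cover $\Dset$. We assume that for some $C,h\ge1$,
\begin{equation}\label{eq:cover}
\Ncal(\Dset,\epsilon)\le(C/\epsilon)^h,\qquad 0<\epsilon\le1.
\end{equation}

\subsection{Role of the penalty function}

Two families of penalties are allowed. The first contains all norms and quasi-norms, and is defined by
\begin{itemize}
\item {\bf A1:} $g\ge0$;
\item {\bf A3:} $g(\ab)\to\infty$ as $\|\ab\|_1\to\infty$;
\item {\bf A4:} $g(\zero)=0$.
\end{itemize}
For this family we set, for $t\ge0$,
\begin{equation*}
\bar g(t)\defin\sup\{\|\ab\|_1 : g(\ab)\le t\},
\end{equation*}
which is finite by {\bf A3}. The second family serves for sparsity and non-negativity constraints:
\begin{itemize}
\item {\bf B1:} $g=\chi_\Kcal$ for a set $\Kcal\subset\RR^d$;
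\item {\bf B2:} for some $\kappa>0$, we have $\kappa\|\ab\|_1^2\le\|\Db\ab\|_2^2$ for all $\ab\in\Kcal$ and $\Db\in\Dset$;
\item {\bf B3:} $\zero\in\Kcal$.
\end{itemize}
Here we set $\bar g(t)\defin2\sqrt{2t/\kappa}$ instead.

We refer to the two families as {\bf A} and {\bf B}. In both, $g\ge0$ and $g(\zero)=0$. Assumptions {\bf A2} ($g$ is lower semi-continuous) and {\bf B4} ($\Dset$ is convex) of \cite{GJBKS} will not be needed.

\subsection{Role of the probability distribution}

Define
\begin{equation*}
L_\xb\defin\|\xb\|_2\,\bar g\big(\tfrac12\|\xb\|_2^2\big),\quad
\Lambda_n(L)\defin\Pr\Big(\tfrac1n\sum_{i=1}^nL_{\xb_i}>L\Big).
\end{equation*}
The distribution is subject to a moment condition and to a concentration condition at each fixed dictionary:
\begin{itemize}
\item {\bf C1:} $L_\PP(\bar g)\defin\EE L_\xb<\infty$;
\item {\bf C2:} for some $c>0$ and $T\in(0,+\infty]$,
\begin{equation*}
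\Pr\big(|Z(\Db)|>c\tau\big)\le2e^{-n\tau^2}
\end{equation*}
for all $\Db\in\Dset$, all $0\le\tau\le T$ and all $n$.\footnote{This presupposes $\EE f_\xb(\Db)<\infty$. Measurability causes no difficulty: $\bar g$ is monotone, $f_\xb(\Db)$ is upper semi-continuous in $\xb$, and $Z$ is continuous on $\Dset$ by Lemma~\ref{le:lip}, so suprema can be taken over a countable dense subset.}
\end{itemize}

\subsection{Main result}

\begin{theorem}\label{th:main}
Assume \eqref{eq:cover}, {\bf C1-C2}, and either {\bf A} or {\bf B}. Let $L>L_\PP(\bar g)$ and $\beta\defin h\cdot\max\big(\log\frac{2LC}{c},1\big)$. Suppose that
\begin{equation}\label{eq:n}
n\ge\max\big(12,\tfrac{ec}{2L}\big)
\end{equation}
and $0\le x\le nT^2-\beta\log n$. Then, with probability at least $1-\Lambda_n(L)-2e^{-x}$,
\begin{equation}\label{eq:main}
\sup_{\Db\in\Dset}|Z(\Db)|\le2c\sqrt{\tfrac{h\log n}{n}}+c\sqrt{\tfrac{\beta+x}{n}}.
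\end{equation}
\end{theorem}

For the same range of $x$ and with the same probability, the bound of \cite[Theorem~1]{GJBKS} is
\begin{equation}\label{eq:old}
3c\sqrt{\tfrac{\beta\log n}{n}}+c\sqrt{\tfrac{\beta+x}{n}},
\end{equation}
with $2c$ in place of $3c$ under {\bf A1-A4} or {\bf B1-B4}. Since $h\le\beta$, \eqref{eq:main} implies both versions.

The displayed statement of \cite[Theorem~1]{GJBKS} has no counterpart of \eqref{eq:n}, and read literally it is false (Example~\ref{ex:counter}). Its complete form is \cite[Lemma~10]{GJBKS}, which is what is proved there. That lemma concerns sample sizes $n>1$ such that
\begin{equation}\label{eq:oldn}
\frac{n}{\log n}\ge\max\Big(8,\ \tfrac{\beta}{T^2},\ D\big(\tfrac{c}{2L}\big)^2\beta\Big)
\end{equation}
for a certain constant $D\ge1$. This condition implies \eqref{eq:n}. Indeed, $n/\log n<5$ for $2\le n\le11$, so \eqref{eq:oldn} forces $n\ge12$. It also gives $n\ge(\frac{c}{2L})^2$, whence $n^2\ge12(\frac{c}{2L})^2\ge(\frac{ec}{2L})^2$. Theorem~\ref{th:main} therefore contains the result of \cite{GJBKS} in full.

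\subsection{Outline of the proof}

Suppose that a code $\ab$ suits $\Db$ and is reused with a dictionary $\Db'$ at distance $\delta$. The norm of the residual grows by at most $\delta\|\ab\|_1$. Squaring produces a term $\delta^2\|\ab\|_1^2$, which {\bf C1} and $\Lambda_n$ do not control in general. However, if the new residual is longer than $\xb$, we can give up $\ab$ and use the zero code. Only residual norms in $[0,\|\xb\|_2]$ thus matter, and on this interval $t\mapsto t^2/2$ is $\|\xb\|_2$-Lipschitz. The resulting estimate holds for each signal, so it passes directly to empirical averages and to expectations.

\section{Lipschitz Continuity of $f_\xb$}\label{sec:lip}

\begin{lemma}\label{le:lip}
Under {\bf A} or {\bf B}, for all $\xb\in\RR^m$ and $\Db,\Db'\in\Dset$,
\begin{equation*}
|f_\xb(\Db')-f_\xb(\Db)|\le L_\xb\,\|\Db'-\Db\|_{1\to2}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
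Write $r=\|\xb\|_2$, $\rho=\bar g(r^2/2)$ and $\delta=\|\Db'-\Db\|_{1\to2}$. It suffices to prove that for every $\ab$,
\begin{equation}\label{eq:goal}
f_\xb(\Db')\le\Lcal_\xb(\Db,\ab)+r\rho\delta,
\end{equation}
since we can then take the infimum over $\ab$ and exchange $\Db$ and $\Db'$.

The zero code gives $f_\xb(\Db')\le r^2/2$, so we may assume that $\Lcal_\xb(\Db,\ab)\le r^2/2$. Then $u\defin\|\xb-\Db\ab\|_2\le r$ and $g(\ab)\le r^2/2$. It follows that $\|\ab\|_1\le\rho$: under {\bf A} by the definition of $\bar g$, and under {\bf B} because $\ab\in\Kcal$ and $\sqrt\kappa\,\|\ab\|_1\le\|\Db\ab\|_2\le r+u\le2r$.

Now clip the new residual, setting
\begin{equation*}
v\defin\min\big(\|\xb-\Db'\ab\|_2,\ r\big).
\end{equation*}
The triangle inequality gives $v-u\le\rho\delta$, and the better of the two codes $\ab$ and $\zero$ gives $f_\xb(\Db')\le v^2/2+g(\ab)$. As $u,v\in[0,r]$,
\begin{equation*}
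f_\xb(\Db')-\Lcal_\xb(\Db,\ab)\le\tfrac{v+u}{2}\,(v-u)\le r\rho\delta,
\end{equation*}
which is \eqref{eq:goal}.
\end{IEEEproof}

\section{Sample Complexity (Proof of Theorem~\ref{th:main})}\label{sec:proof}

\begin{IEEEproof}
Set
\begin{equation*}
\epsilon=\tfrac{ec}{2Ln},\qquad H=\beta+h(\log n-1),\qquad \tau=\sqrt{\tfrac{H+x}{n}}.
\end{equation*}
We have $\epsilon\le1$ by \eqref{eq:n}, and $\tau\le T$ because $H\le\beta\log n$. By \eqref{eq:cover},
\begin{equation*}
\log\Ncal(\Dset,\epsilon)\le h\log\tfrac{2LC}{c}+h(\log n-1)\le H.
\end{equation*}
Pick a point $\Db_j\in\Dset$ in each ball of a minimal cover. Every $\Db\in\Dset$ is then within $2\epsilon$ of some $\Db_j$.

By {\bf C2} and a union bound, outside an event of probability at most $\Lambda_n(L)+e^H\cdot2e^{-n\tau^2}=\Lambda_n(L)+2e^{-x}$, we have
\begin{equation*}
\tfrac1n\sum_{i=1}^nL_{\xb_i}\le L\qquad\text{and}\qquad\max_j|Z(\Db_j)|\le c\tau.
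\end{equation*}
In that case, averaging Lemma~\ref{le:lip} over the sample and over $\PP$ shows that $F_\Xb$ and $\EE f_\xb$ are both $L$-Lipschitz on $\Dset$. Hence $Z$ is $2L$-Lipschitz, and for every $\Db\in\Dset$,
\begin{equation}\label{eq:last}
|Z(\Db)|\le c\tau+4L\epsilon\le c\sqrt{\tfrac{\beta+x}{n}}+c\sqrt{\tfrac{h\log n}{n}}+\tfrac{2ec}{n}.
\end{equation}
The third term on the right is at most the second, since $hn\log n\ge12\log12>4e^2$. This proves \eqref{eq:main}.
\end{IEEEproof}

\section{Worked Examples}\label{sec:examples}

Two examples clarify the status of condition \eqref{eq:n}. It is almost vacuous for the usual dictionary classes, but it cannot be removed in general.

\begin{example}[Atoms of norm at most one]
Suppose that $\|\Db\|_{1\to2}\le1$ on $\Dset$. The requirement $n\ge\frac{ec}{2L}$ served only to ensure $\epsilon\le1$. If $\epsilon>1$, a single ball covers $\Dset$, so $\log\Ncal(\Dset,\epsilon)\le H$ still holds. Thus \eqref{eq:main} is valid for every $n\ge12$. Moreover, \eqref{eq:last} holds as soon as $n\ge3$, and $5\log5>e^2$. The bound \eqref{eq:old} is therefore valid for every $n\ge5$.
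\end{example}

\begin{example}[Long atoms, small codes]\label{ex:counter}
Fix any $n\ge10^4$, and let $m=2n$, $d=n$, $C=(2n)^n$ and $\lambda=1/(4C)$. Let $\PP$ be uniform on the canonical basis $\eb_1,\ldots,\eb_m$. Let $g$ be the indicator of the ball $\{\|\ab\|_1\le\lambda\}$, which satisfies {\bf A1-A4} with $\bar g\equiv\lambda$. Let $\Dset$ consist of the $C$ matrices whose columns all belong to $\{\eb_1/\lambda,\ldots,\eb_m/\lambda\}$, so that \eqref{eq:cover} holds with $h=1$.

The cost $f_{\eb_j}(\Db)$ is $0$ if $\eb_j/\lambda$ is a column of $\Db$. Otherwise $\eb_j$ is orthogonal to every column, and the cost is $1/2$. Hoeffding's inequality \cite{Hoeffding} for independent variables in $[0,1/2]$ gives $\Pr(|Z(\Db)|>\tau)\le2e^{-8N\tau^2}$ for a sample of any size $N$. Hence {\bf C2} holds with $c=1$ and $T=+\infty$. Since $L_\xb=\lambda$ almost surely, we may take $L=2\lambda$, for which $\Lambda_n(L)=0$ and $\beta=1$.

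With $x=1$, the bound \eqref{eq:old} is below $0.11$. Without a condition on $n$, it would hold with probability at least $1-2/e>0$. Yet for every sample, the dictionary $\Db=\Xb/\lambda$ belongs to $\Dset$, satisfies $F_\Xb(\Db)=0$, and misses at least half of the basis vectors. Therefore $\sup_{\Db\in\Dset}|Z(\Db)|\ge1/4$ almost surely. This example violates \eqref{eq:oldn}, so it does not affect \cite[Lemma~10]{GJBKS}.
\end{example}

\section{Conclusion and Discussion}

The sample complexity theorem of \cite{GJBKS} follows from using the zero code twice. The first use, already present in that paper, bounds the codes worth considering for one dictionary. The second caps the loss incurred when such a code is moved to another dictionary. No intermediate dictionary is visited, which explains why the geometry of $\Dset$ enters only through its covering numbers.

The constant in Lemma~\ref{le:lip} cannot be reduced in general. For $m=d=1$ and $g=\chi_{[-\lambda,\lambda]}$, the cost of a signal $r>0$ with the dictionary $t\ge0$ is $\frac12\max(r-\lambda t,0)^2$, whose slope at $t=0$ is $-r\lambda=-r\bar g(r^2/2)$. We have not tried to remove the factor $\log n$, which comes from using a net at a single scale.

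\end{document}
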